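# Nonparametric Estimation in a Stochastic Volatility Model with Contemporaneous Leverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study stochastic volatility models in discrete time whose return shock depends on the volatility shock of the same period. The log-volatility is a nonlinear autoregression. The returns, from which a known constant has been subtracted, are normal given the volatility path. The autoregression function, the innovation density and the leverage function are all unknown. We assume a drift condition, Lipschitz autoregression and leverage functions, and a continuous innovation density with Gaussian upper and lower bounds. We show that the returns identify all three functions. Over Hölder classes of order $s\ge1$, a minimum distance estimator recovers them on compact intervals at the rate $(\log T)^{-s}$, which is minimax optimal for the autoregression function. This covers the contemporaneous Gaussian model left open by Franke, Härdle and Kreiss (1998), with unknown correlation $|\rho|<1$ and unknown innovation variance.

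## 1 Introduction

Prices of options and measures of risk are sensitive to the leverage effect, that is, to the dependence between the return $R_t$ of an asset and the change in its volatility $\sigma_t$. A standard description in discrete time is

$$R_t=\mu+\sigma_tW_t,\qquad \log\sigma_t=m_\circ(\log\sigma_{t-1})+\sigma_\eta W_t^*, \tag{1.1}$$

where the pairs $(W_t,W_t^*)$ are i.i.d. bivariate standard normal with correlation $\rho$. For linear $m_\circ$ this is the contemporaneous model of Taylor (1994) and Jacquier, Polson and Rossi (2004). The lagged model has $\sigma_{t-1}$ in the return equation; Yu (2005) compares the two.

Franke, Härdle and Kreiss (1998) proposed to choose between such models by estimating $m_\circ$ nonparametrically. In the lagged model, $\log|R_t-\mu|$ is the log-volatility plus an independent error. They applied the deconvolution method of Fan and Truong (1993) and obtained the rate $(\log T)^{-2}$ for twice differentiable $m_\circ$. In (1.1) the error depends on the log-volatility itself. They left consistent estimation open in this case, even for known $\rho\neq0$ and $\sigma_\eta$.

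The later nonparametric theory retains the independence. Van Es, Spreij and van Zanten (2005) estimate the volatility density, and Comte, Lacour and Rozenholc (2010) estimate the dynamics adaptively. Gassiat, Le Corff and Lehéricy (2020) identify a hidden chain observed in additive noise of unknown law, provided that the noise is independent of the chain. Hu and Shum (2012) allow dependence, but they assume that certain conditional expectation operators are injective. Flexible forms of leverage have been fitted by Yu (2012) and Delatola and Griffin (2013). To our knowledge, even the identifiability of a nonparametric $m_\circ$ in (1.1) has remained open.

We solve the problem in a larger model, where the law of the volatility shock and its effect on the return are nonparametric as well. Under the stability, tail and smoothness conditions of Section 2 we prove three results.

1. The history of the returns is complete for the current volatility (Theorem 3.3). Thus injectivity is a consequence of the model.
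2. The autoregression function, the innovation density and the leverage function are identified (Theorem 3.5).
3. All three can be estimated on compact intervals at the rate $(\log T)^{-s}$ (Theorem 3.8). For the autoregression function no better rate is possible, even in (1.1) with known $\rho$ and $\sigma_\eta$ (Theorem 3.10).

The method rests on the following observation. If yesterday's volatility is nearly known, today's return can be recentred so that leverage nearly disappears at one chosen level of today's volatility. A deconvolution kernel then singles out that level. We iterate this along a block of returns, and we show that the iteration can be started with no knowledge of the volatility.

## 2 A nonparametric volatility model with leverage

As in Franke, Härdle and Kreiss (1998), the constant $\mu$ is taken to be known, and we put $\mu=0$. We consider the stationary solution of

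$$\xi_t=m(\xi_{t-1})+\eta_t,\qquad R_t=e^{\xi_t}\{\beta(\eta_t)+Z_t\}. \tag{2.1}$$

The $\eta_t$ are i.i.d. with density $f$, and the $Z_t$ are i.i.d. standard normal and independent of them. Only $R_1,\dots,R_T$ are observed, and the parameter is $\theta=(m,f,\beta)$. We assume, for some $A\ge2$ and $0\le\kappa<1$:

**(A1)** $m$ and $\beta$ are Lipschitz with constant $A$, $m(0)=0$, $|\beta(0)|\le A$ and $|m(x)|\le\kappa|x|+A$.

**(A2)** $f$ is continuous, and $A^{-1}e^{-Ay^2}\le f(y)\le Ae^{-y^2/A}$.

The condition $m(0)=0$ is a normalization, since $\eta_t$ need not be centred. For estimation we add, with $s\ge1$ and $L=\lceil s\rceil$:

**(A3)** $m$, $f$ and $\beta$ have derivatives of order $L-1$ which are Hölder continuous with exponent $s-L+1$ and constant $A$.

Let $\Theta=\Theta(s,A,\kappa)$ be the class defined by (A1)–(A3). For a compact interval $I$ we write $\|\theta-\tilde\theta\|_I=\sup_I(|m-\tilde m|+|f-\tilde f|+|\beta-\tilde\beta|)$.

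Model (1.1) with $|\rho|<1$ is of the form (2.1). Put $c_\rho=\frac12\log(1-\rho^2)$, $\xi_t=\log\sigma_t+c_\rho$ and $\alpha=m_\circ(-c_\rho)+c_\rho$. Then $f$ is the $\mathcal N(\alpha,\sigma_\eta^2)$ density, and

$$m(x)=m_\circ(x-c_\rho)+c_\rho-\alpha,\qquad \beta(y)=\frac{\rho\,(y-\alpha)}{\sigma_\eta\sqrt{1-\rho^2}}. \tag{2.2}$$

We use the abbreviations

$$p(x,y)=f(y-m(x)),\qquad g(x,y)=\beta(y-m(x)).$$

The Markov kernel with density $p$ is $P$, and $\varphi_v$ is the $\mathcal N(0,v)$ density. The letters $c,C$ denote positive constants which may change from line to line. We fix $0<\gamma\le1/4$ so small that

$$f(y)e^{\gamma\beta(y)^2}\le Ce^{-cy^2}. \tag{2.3}$$

(A1) gives a drift condition for the function $|x|$, and (A2) gives a minorization on bounded sets. By Harris' theorem, cf. Hairer and Mattingly (2011), there is a unique stationary density $p_\xi>0$, and

$$\|P^j(x,\cdot)-p_\xi\|_1\le C(1+|x|)e^{-cj} \tag{2.4}$$

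with constants depending only on $A$ and $\kappa$. Hence $(R_t)$ is absolutely regular with geometrically decaying coefficients, uniformly in $\theta$. Since $|\xi_0|\le\sum_j\kappa^j(A+|\eta_{-j}|)$, each exponential moment of $\xi_0$ is bounded uniformly in $\theta$.

By the Arzelà–Ascoli theorem, $\Theta$ is a compact metric space under locally uniform convergence. The law of $(\xi_0,R_0,\dots,R_{-j})$ is continuous on $\Theta$ in total variation. To see this, start the chain at $0$ in the distant past and use Scheffé's lemma and (2.4).

**Remark.** For (1.1), Franke, Härdle and Kreiss suggested a Nadaraya–Watson estimate whose kernel contains the Fourier multiplier $\phi_\eta/\phi_{\eta+\varepsilon}$. Here $\eta=\sigma_\eta W^*$, $\varepsilon=\log|W|-E\log|W|$, and $\phi$ denotes a characteristic function. Its numerator is not correctly centred. For $m_\circ(x)=ax$ with $0<|a|<1$, the Fourier transform of the expected numerator has the required limit near $w=0$ only if

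$$E\,\eta e^{iw(\eta+\varepsilon)}=iw\sigma_\eta^2\,\phi_{\eta+\varepsilon}(w).$$

This would imply $E\,\eta(\eta+\varepsilon)^2=0$. That expectation equals $2\rho^2\sigma_\eta^2$, because $\operatorname{cov}(W^2,\log|W|)=1$.

## 3 Identification and estimates for the volatility and leverage functions

A *weight* is a bounded real Borel function $G$ of finitely many of $R_0,R_{-1},\dots$. Its *weighted density* is the signed function

$$k_G(x)=E(G\mid\xi_0=x)\,p_\xi(x),$$

so that $\int k_G=EG$. To *append* a bounded function $F$ to $G$ means to pass to the weight $G(R_{-1},R_{-2},\dots)F(R_0)$. Its weighted density is

$$y\mapsto\int k_G(x)\,p(x,y)\,EF\big(e^y\{g(x,y)+Z\}\big)\,dx. \tag{3.1}$$

We shall append trigonometric polynomials. For a finite sum $K(z)=\sum_{j\ge0}c_j2^{-jz}$, put $\lambda_j=(2j\log2)^{1/2}$ and $F_K(r)=\sum_jc_j\cos(\lambda_jr)$. Then

$$H_K(d,v):=EF_K(d+\sqrt vZ)=\sum_jc_j2^{-jv}\cos(\lambda_jd)=\sum_{l\ge0}\frac{(2d^2)^l}{(2l)!}K^{(l)}(v). \tag{3.2}$$

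The last expression is Tychonoff's series for the heat equation. If we append $F_K(e^{-b}\,\cdot-r)$, the expectation in (3.1) becomes

$$H_K(d,e^{2u}),\qquad u=y-b,\quad d=e^ug(x,y)-r. \tag{3.3}$$

For $r=g(a,b)$, the error $d$ vanishes at $(x,y)=(a,b)$. This is the recentring mentioned in the introduction.

We need two kernels, both built from Landau's polynomial $(1-t^2)^n$. Let $Q$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$, equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $Q_n$ be the Taylor polynomial of degree $20n$ of $nQ(nt)$ at $0$. With $\tau(z)=1-2^{1-z}$, define

$$S_n(z)=\frac{\int_{-1}^{\tau(z)}(1-t^2)^ndt}{\int_{-1}^1(1-t^2)^ndt},\qquad K_n(z)=(\log2)\,\{1-\tau(z)^2\}^nQ_n(\tau(z)).$$

On $(0,\infty)$, $S_n$ approximates a unit step at $1$, and $K_n$ approximates a point mass there.

Both are polynomials in $2^{-z}$ of degree at most $22n$. Both have a zero of order at least $n$ at $z=0$, and $c_j=0$ for $1\le j<n$. We have $c_0=1$ for $S_n$ and $c_0=0$ for $K_n$. We fix an absolute constant $B\ge4$ such that $\sum_j|c_j|\le e^{Bn/2}$ for both. For $K_n$ we also use

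$$F_n^*(r)=\sum_{j\ge1}c_j\frac{\sin(\lambda_jr)}{\lambda_j},\qquad H_n^*(d,v):=EF_n^*(d+\sqrt vZ)=\int_0^dH_{K_n}(t,v)\,dt.$$

The functions $H_{S_n}$, $H_{K_n}$ and $H_n^*$ are bounded by $e^{Bn/2}$.

**Lemma 3.1:** *The following holds for all large $n$, all $v>0$ and all real $d$, with $\tau=\tau(v)$.*

(i) *We have $|S_n(v)-1\{v>1\}|\le Ce^{-n\tau^2/2}$ and, with $D=n^{1/4}|d|$,*
$$|H_{S_n}(d,v)-S_n(v)|\le CD^2\exp(CD^{4/3}-n\tau^2/2).$$

(ii) *Fix integers $q,l\ge0$. Put $D=n^{1/2}|d|$ and $\Omega_n(v)=n(1+n|\tau|)^{-q}e^{-n\tau^2/2}$. Then $|K_n^{(l)}(v)|\le Cn^l\Omega_n(v)$ and*
$$\Big|H_{K_n}(d,v)-\sum_{j<l}\frac{(2d^2)^j}{(2j)!}K_n^{(j)}(v)\Big|\le CD^{2l}e^{CD}\Omega_n(v).$$
*For each smooth $\psi$,*
$$\int_{e^{-2}}^{e^2}\psi(v)K_n^{(l)}(v)\,dv=(-1)^l\psi^{(l)}(1)+O(n^{-q}). \tag{3.4}$$

(iii) *There is $Y\ge2$, depending only on $\gamma$, such that for $K\in\{S_n,K_n\}$, $|u|\ge Y$, $|r|\le n^{1/4}$ and all real $t$,*
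$$|H_K(e^ut-r,e^{2u})-c_01\{u>0\}|\le e^{-3Bn+\gamma t^2}.$$
*The same bound holds for $|H_n^*(e^ut-r,e^{2u})|$.*

Call $F$ a *cutoff* if it is bounded, Borel and periodic, has mean zero over a period, and vanishes near $0$.

**Lemma 3.2:** *Assume (A1), (A2). For each cutoff $F$ there are $c,C$ such that, for all $x,y$,*
$$\big|p(x,y)\,EF\big(e^y\{g(x,y)+Z\}\big)\big|\le C\exp(-ce^{2|y|}).$$
*Every continuous function with compact support in $\mathbb R\setminus\{0\}$ is a bounded pointwise limit of cutoffs.*

These two lemmas lead to completeness.

**Theorem 3.3:** *Assume (A1), (A2). The weighted densities $k_G$ are dense in $L^1(\mathbb R)$. In particular, a bounded function $\psi$ with $E(\psi(\xi_0)\mid R_0,R_{-1},\dots)=0$ vanishes almost everywhere.*

For identification we also need an auxiliary fact about normal mixtures. Related results for compactly supported mixing laws are due to Bruni and Koch (1985) and to Nguyen and Nguyen (2026), who also use heat potentials.

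**Lemma 3.4:** *For $i=1,2$, let $a_i$ be continuous on $[0,\infty)$, and let $q_i$ be bounded and continuous on $(0,\infty)$ with $\int(1+\sqrt v+|a_i|)|q_i|\,dv<\infty$. If*
$$\sum_i\int_0^\infty\varphi_v(r-a_i(v))\,q_i(v)\,dv=0$$
*for almost all $r$, then $q_1+q_2=0$ and $a_1q_1+a_2q_2=0$.*

**Theorem 3.5:** *If $\theta$ and $\tilde\theta$ satisfy (A1), (A2) and give the same law to $(R_t)$, then $\theta=\tilde\theta$.*

We turn to rates. Fix a compact interval $I$. With constants $C_1$ and $M$ to be chosen below, put

$$w_n(u)=\min\{(1+n|u|)^{4L}e^{C_1\sqrt n|u|},\,e^{Bn}\}.$$

We call $k$ *$n$-localized at $a$* if $\int k=1$ and $\int|k(x)|w_n(x-a)\,dx\le M$. For such $k$ let

$$\mu_j(k)=\int_{|x-a|\le1}(x-a)^jk(x)\,dx,\qquad \bar\mu_i(k)=\sup_{j\ge i}|\mu_j(k)|.$$

Then $\mu_0(k)=1+O(n^{-s})$ and $\bar\mu_i(k)\le Mn^{-\min(i,s)}$.

Given $b$ and $r$, let $\mathcal Hk(y)=\int k(x)p(x,y)H_{K_n}(d,e^{2u})\,dx$, with $u,d$ as in (3.3). Define $\mathcal H^*k$ in the same way from $H_n^*$, and put $d_0=g(a,b)-r$.

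**Lemma 3.6:** *There are $C_1$ and $M\ge2$ such that the following holds for large $n$, uniformly in $\theta\in\Theta$, in $a,b\in I$, and in functions $k$ that are $n$-localized at $a$.*

(i) *If $|d_0|\le n^{-3/4}$, then*
$$\int\mathcal Hk=\tfrac12p(a,b)+O(n^{-1/2}),\qquad\int\mathcal H^*k=\tfrac12p(a,b)d_0+O(n^{-1}),$$
*and $k^+=\mathcal Hk/\int\mathcal Hk$ is $2n$-localized at $b$.*

(ii) *If $d_0=O(1/n)$, then, for $i\ge1$,*
$$\begin{aligned}\int\mathcal Hk&=\tfrac12p(a,b)+O\big(n^{-s}+|d_0|+\bar\mu_1(k)\big),\\ \int\mathcal H^*k&=\tfrac12p(a,b)d_0+O\big(n^{-s}+|d_0|/n+\bar\mu_1(k)\big),\\ \bar\mu_i(k^+)&=O\big(n^{-s}+|d_0|/n+\bar\mu_{i+1}(k)\big).\end{aligned}$$

Part (i) doubles the resolution with each appended return, and it checks the recentring accurately enough for the next step. Part (ii) removes the bias one moment at a time.

Let $\phi_{\theta,n}$ be the characteristic function of $(R_1,\dots,R_n)$, and let

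$$\Delta_n(\theta,\tilde\theta)=\sup_{\lambda\in[-n,n]^n}|\phi_{\theta,n}(\lambda)-\phi_{\tilde\theta,n}(\lambda)|.$$

This quantity is nondecreasing in $n$.

**Lemma 3.7:** *For each compact interval $I$ there are $C$ and $C_*\ge1$ such that, for all $n\ge1$ and $\theta,\tilde\theta\in\Theta$,*
$$\Delta_n(\theta,\tilde\theta)\le e^{-C_*n}\quad\text{implies}\quad\|\theta-\tilde\theta\|_I\le Cn^{-s}.$$

Our estimate matches characteristic functions of blocks of returns, as Knight, Satchell and Yu (2002) do in a parametric model. Put $n=n_T=\lceil\log T\rceil$ and

$$\hat\phi(\lambda)=\frac1{T-n+1}\sum_{t=0}^{T-n}\exp\{i\lambda\cdot(R_{t+1},\dots,R_{t+n})\}.$$

For a nonempty set $\Theta_0\subset\Theta$, let $\hat\theta$ minimize

$$\sup_{\lambda\in[-n,n]^n}|\hat\phi(\lambda)-\phi_{\theta,n}(\lambda)|$$

over $\Theta_0$, up to $1/T$. The criterion is continuous in $\theta$, so $\hat\theta$ can be chosen measurably from a countable dense subset.

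**Theorem 3.8:** *Let $s\ge1$ and $\Theta_0\subset\Theta(s,A,\kappa)$. For every compact interval $I$,*
$$\sup_{\theta\in\Theta_0}E_\theta\|\hat\theta-\theta\|_I=O\big((\log T)^{-s}\big).$$

**Corollary 3.9:** *Let $\Theta_0$ consist of the models (1.1) with $\mu=0$ and $|\rho|<1$ which belong to $\Theta$ under (2.2). Then, uniformly over $\Theta_0$,*
$$E\Big(\sup_I|\hat m_\circ-m_\circ|+|\hat\rho-\rho|+|\hat\sigma_\eta-\sigma_\eta|\Big)=O\big((\log T)^{-s}\big).$$

For $s=2$ this is the rate that Franke, Härdle and Kreiss obtained in the lagged model. The rate for the autoregression function cannot be improved.

**Theorem 3.10:** *Let $f$ be a known centred normal density and $\beta(y)=by$ with known $b$. Suppose that $(0,f,\beta)\in\Theta$. Then, for each $x_0\ne0$,*
$$\liminf_{T\to\infty}\ (\log T)^s\inf_{\hat m}\ \sup_{m:\,(m,f,\beta)\in\Theta}E|\hat m(x_0)-m(x_0)|>0.$$

**Remark.** The estimate uses the constants $s,A,\kappa$. The constants in Lemma 3.7 come partly from a compactness argument and are not explicit. We make no claim about the cost of computing $\hat\theta$, or about optimality of the rates for $f$, $\beta$, $\rho$ and $\sigma_\eta$ separately.

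## Proofs.

**Proof of Lemma 3.1:**

Cauchy's estimates in (3.2), together with $(2j)!\ge2^j(j!)^2$, give for every radius $\omega>0$

$$\Big|H_K(d,v)-\sum_{j<l}\frac{(2d^2)^j}{(2j)!}K^{(j)}(v)\Big|\le(d^2/\omega)^le^{d^2/\omega}\max_{|z-v|\le\omega}|K(z)|. \tag{P.1}$$

For $l\ge1$ we may subtract any constant from $K$ on the right. If $|z-v|\le\omega\le1$, then $|\tau(z)-\tau|\le3\omega$, and hence

$$|1-\tau(z)^2|^n\le\exp(-n\tau^2/2+27n\omega^2). \tag{P.2}$$

(i) The denominator of $S_n$ is at least $cn^{-1/2}$, and $(1-t^2)^n\le e^{-nt^2}$. This gives the first bound. By (P.2),

$$|S_n(z)-1\{v>1\}|\le C\exp(Cn\omega^2-n\tau^2/2)$$

on the disc. Take $l=1$ and $\omega=n^{-1/2}(1+D)^{2/3}$ in (P.1). Then $d^2/\omega\le\min(D^2,D^{4/3})$ and $n\omega^2=(1+D)^{4/3}$, which proves the claim if $\omega\le1$. Otherwise $(1+D)^{4/3}>n$, and the bound $e^{Bn/2}$ suffices.

(ii) Since $|Q^{(j)}(0)|\le1$, we have $|Q_n(t)-nQ(nt)|\le ne^{-n}$ for complex $|t|\le4$. By the Paley–Wiener theorem, $|Q(z)|\le C(1+|z|)^{-q}e^{|\operatorname{Im}z|}$. With (P.2) this gives

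$$|K_n(z)|\le C\Omega_n(v)e^{Cn\omega},\qquad |z-v|\le\omega\le1.$$

The radius $\omega=1/n$ yields the bound on derivatives. The radius $\omega=(1+D)/n$ in (P.1) yields the bound on the remainder. If this radius exceeds $1$, then $D>n-1$, and we use $|H_{K_n}|\le e^{Bn/2}$ and the bound on derivatives instead.

Integration by parts reduces (3.4) to $l=0$, since the boundary terms are exponentially small. Substituting $t=\tau(v)$, we obtain, up to an exponentially small error,

$$\int\psi_1(t)(1-t^2)^n\,nQ(nt)\,dt.$$

The integral is over a fixed interval around $0$, and $\psi_1$ is smooth with $\psi_1(0)=\psi(1)$. The $j$-th derivative of $\psi_1(t)(1-t^2)^n$ is $O(n^{j/2})$. Expand this function with remainder $O(n^qt^{2q})$, and use $\int t^jQ(t)\,dt=1\{j=0\}$ and the rapid decay of $Q$.

(iii) For $u\ge Y$, the finite sum in (3.2) and its analogue for $H_n^*$ give the bound $e^{Bn/2}2^{-ne^{2Y}}$.

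For $u\le-Y$, the Schwarz lemma gives $|K(z)|\le(C|z|)^n$ on $|z|\le1$. Take $l=0$ and $\omega=e^{-Y}$ in (P.1). For $d=e^ut-r$ we have $d^2/\omega\le2e^{-Y}t^2+2e^Y\sqrt n$ and $|d|\le e^{d^2/\omega}$. Thus $|H_K|$ and $|H_n^*|$ are at most

$$(Ce^{-Y})^n\exp(4e^{-Y}t^2+4e^Y\sqrt n).$$

Choose $Y$ large, and then $n$ large. ∎

**Proof of Lemma 3.2:**

For $y\ge0$, expand $F$ in its Fourier series. There is no constant term, and the expectation multiplies the $j$-th term by $\exp(-cj^2e^{2y})$.

For $y<0$, the expectation is at most

$$C\Pr(|g+Z|\ge ce^{-y})\le C\exp(\gamma g^2-ce^{-2y})$$

in absolute value, and (2.3) applies.

Finally, let $F_0$ be continuous with compact support in $\mathbb R\setminus\{0\}$. Then $\sum_{j\in\mathbb Z}(-1)^jF_0(\cdot-jl)$ is a cutoff for large $l$, and it tends boundedly to $F_0$ as $l\to\infty$. ∎

**Proof of Theorem 3.3:**

We split a weight into pieces, each labelled by a guess of the current state. Each piece is recentred according to its label and then split again. The total mass is almost preserved, while the errors contract.

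(i) *Construction.* Let $n$ be large, and put

$$\epsilon=n^{-1/2},\qquad\ell=n^{2/9},\qquad w(u)=\exp\min(n^{2/5}|u|^{4/3},Bn).$$

Labels $a,b$ run through $\epsilon\mathbb Z$. Let $\mathcal B(a)=\{b:|b-m(a)|\le\ell\}$. With $u=y-b$, define

$$h_{ab}(x,y)=H_{S_n}\big(e^ug(x,y)-g(a,b),e^{2u}\big),\qquad\delta_{ab}(x,y)=h_{ab}(x,y)-S_n(e^{2u}).$$

The function $\chi(u)=S_n(e^{2u})-S_n(e^{2(u-\epsilon)})$ is nonnegative, and $\sum_b\chi(y-b)=1$.

By Lemma 3.2 there is a cutoff $F$ with $EF(R_0)=1$. Let $k_0(\cdot,0)$ be the weighted density of $F(R_0)$, and let $k_0(\cdot,a)=0$ for $a\ne0$. Recursively put

$$k_{j+1}(y,b)=\sum_{a:\,b\in\mathcal B(a)}\int k_j(x,a)\,p(x,y)\,(h_{ab}-h_{a,b+\epsilon})(x,y)\,dx.$$

Only finitely many labels occur at each stage. By (3.1) and (3.3), every $k_j(\cdot,b)$ is a weighted density. Write

$$\bar k_j=\sum_ak_j(\cdot,a),\qquad\|k_j\|_w=\sum_a\int|k_j(x,a)|\,w(x-a)\,dx.$$

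(ii) *Kernel bounds.* Let $|b-m(a)|\le\ell+1$, so that $|g(a,b)|\le C\ell\le n^{1/4}$. For $|u|\le Y$, (A1) gives

$$|e^ug(x,y)-g(a,b)|\le C(\ell|u|+|x-a|).$$

Also $|\tau(e^{2u})|\ge c|u|$ there. With $X=n^{1/4}|x-a|$, Lemma 3.1(i) yields

$$|\delta_{ab}(x,y)|\le C(n^{-1/18}+X^2)\exp(CX^{4/3}-cnu^2).$$

We claim that, summing over the above $b$ with $|y-b|\le Y$,

$$\sum_b|\delta_{ab}(x,y)|\,w(|y-b|+\epsilon)\le Cn^{-1/18}w(x-a)^{2/3}. \tag{P.3}$$

If $w(x-a)<e^{Bn}$, then $w(x-a)=\exp(n^{1/15}X^{4/3})$. In this case (P.3) follows from

$$\sum_be^{-cnu^2}w(|u|+\epsilon)\le C,\qquad X^2\exp(-\tfrac12n^{1/15}X^{4/3})\le Cn^{-1/10}.$$

If $w(x-a)=e^{Bn}$, the left side is at most $C\sqrt n\exp(Bn/2+Cn^{2/5})$, and (P.3) holds again.

For $|u|>Y$, Lemma 3.1(iii) gives $|\delta_{ab}|\le2e^{-3Bn+\gamma g(x,y)^2}$. There are at most $Cn$ labels $b$, and $w\le e^{Bn}$. By (2.3), these terms of the sum contribute at most $e^{-n}$ after integration against $p(x,y)\,dy$.

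Parts (i) and (iii) of Lemma 3.1 also give $\sum_b\chi(y-b)w(y-b)\le C$. By telescoping, the terms with $|y-b|>Y+1$ contribute at most $e^{-n}$ to this sum.

Finally,

$$\int_{|y-m(a)|\ge\ell/2}p(x,y)\,dy\le Ce^{-c\ell^2}w(x-a)^{1/3}. \tag{P.4}$$

For $|x-a|\le\ell/(4A)$ this follows from (A1), (A2). For other $x$ we have $w(x-a)^{1/3}\ge e^{c\ell^2}$.

(iii) *Two recursive inequalities.* Insert

$$h_{ab}-h_{a,b+\epsilon}=\chi(y-b)+\delta_{ab}-\delta_{a,b+\epsilon}$$

into the recursion. The terms with $\delta$ were bounded in (ii). In the term with $\chi$, (P.4) allows us to drop the restriction $b\in\mathcal B(a)$. We obtain

$$\big\|k_{j+1}(y,b)-\chi(y-b)(\bar k_jP)(y)\big\|_w\le Cn^{-1/18}\|k_j\|_w. \tag{P.5}$$

Next, the sum of $h_{ab}-h_{a,b+\epsilon}$ over $\mathcal B(a)$ telescopes to $h_{ab_-}-h_{ab_+}$, where $b_\pm$ is within $\epsilon$ of $m(a)\pm\ell$. By Lemma 3.1(iii) and (P.3),

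$$|1-h_{ab_-}+h_{ab_+}|\le Ce^{-3Bn+\gamma g(x,y)^2}+Cw(x-a)^{2/3}\,1\{|y-m(a)|\ge\ell/2\}.$$

Therefore (2.3) and (P.4) give

$$\|\bar k_{j+1}-\bar k_jP\|_1\le C\exp(-cn^{4/9})\|k_j\|_w. \tag{P.6}$$

(iv) *Conclusion.* By Lemma 3.2,

$$\|k_0\|_w\le C\int\exp(n^{2/5}|y|^{4/3}-ce^{2|y|})\,dy\le\exp(n^{3/7}).$$

Suppose that this bound holds for $k_0,\dots,k_j$, where $j\le n$. Since $3/7<4/9$, (P.6) gives $\|\bar k_j-\bar k_0P^j\|_1=o(1)$ uniformly in $j$. In particular $\|\bar k_j\|_1\le C$, and (P.5) gives

$$\|k_{j+1}\|_w\le C+\tfrac12\|k_j\|_w.$$

The bound thus propagates, and moreover $\|k_n\|_w=O(1)$.

Since $\int\bar k_0=1$, (2.4) shows that $\bar k_nP\to p_\xi$ in $L^1$. One more use of (P.5) yields

$$\sum_b\int|k_{n+1}(y,b)-\chi(y-b)p_\xi(y)|\,dy\to0.$$

For continuous $\psi$ with compact support, the weighted densities $\sum_b\psi(b)k_{n+1}(\cdot,b)$ therefore tend to $\psi p_\xi$ in $L^1$. Such functions are dense, because $p_\xi>0$. ∎

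**Proof of Lemma 3.4:**

Put

$$U(r,v)=\sum_i\int_0^\infty\varphi_t(r-a_i(v+t))\,q_i(v+t)\,dt.$$

The ranges $t\le\delta$ and $t\ge1/\delta$ contribute $O(\sqrt\delta)$ uniformly. Hence $U$ is bounded and continuous on $\mathbb R\times[0,\infty)$, and $\sup_r|U(r,v)|\to0$ as $v\to\infty$. Off the two curves $r=a_i(v)$ it solves $U_v+\frac12U_{rr}=0$. By assumption, $U(\cdot,0)=0$.

We use a special case of the half-space backward uniqueness theorem of Escauriaza, Seregin and Šverák (2003): a bounded smooth solution of this equation on $[r_0,\infty)\times[0,V]$ which vanishes at $v=0$ vanishes identically. No condition is imposed at $r=r_0$.

Apply this to the right and to the left of both curves. Solutions of the heat equation are analytic in $r$, so $U$ vanishes for $r\ge\max_ia_i(v)$ and for $r\le\min_ia_i(v)$. On the bounded open set between the curves with $0<v<V$, the maximum principle gives $|U|\le\sup_r|U(r,V)|$. Letting $V\to\infty$, we find $U\equiv0$.

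Integrating $U$ and $rU$ over $r$ shows that $\int_v^\infty(q_1+q_2)$ and $\int_v^\infty(a_1q_1+a_2q_2)$ vanish for all $v$. ∎

**Proof of Theorem 3.5:**

The comparison of zeros in (ii) follows an idea of Gassiat and Rousseau (2016) and Gassiat, Le Corff and Lehéricy (2020).

Write $R_1=e^{m(\xi_0)}N$, where $N=e^{\eta_1}\{\beta(\eta_1)+Z_1\}$ is independent of the past. For a weight $G$, the function $\Lambda_G(z)=E\,Ge^{zm(\xi_0)}$ is entire.

(i) *For every complex $z$, some weight has $\Lambda_G(z)\ne0$.* Otherwise $\psi=\operatorname{Re}e^{zm}$ satisfies $E\,G\psi(\xi_0)=0$ for all $G$. For a cutoff $F$, the function

$$\psi_F(x)=E\big(F(R_1)\psi(\xi_1)\mid\xi_0=x\big)$$

is bounded and continuous by Lemma 3.2. Appending $F$ shows that $\int k_G\psi_F=0$ for all $G$. Hence $\psi_F=0$ by Theorem 3.3.

At $x=0$ this says $E\,F(N)\psi(\eta_1)=0$ for all cutoffs $F$. By Lemma 3.2, the signed measure $E(\psi(\eta_1);N\in dr)$ vanishes. Its density is a mixture as in Lemma 3.4, with $v=e^{2y}$, $a_1=e^y\beta(y)$, $q_1=\psi(y)f(y)/(2v)$ and $a_2=q_2=0$. Thus $\psi f=0$, contradicting $\psi(0)=1$.

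(ii) For $\operatorname{Re}z\ge0$ let $\Phi_\pm(z)=E(|N|^z;\pm N>0)$. Equality of the laws of the returns gives

$$\Lambda_G\Phi_\pm=\tilde\Lambda_G\tilde\Phi_\pm\quad\text{for all weights }G.$$

These functions $\Phi_\pm$ are positive for real $z>0$. Hence $\tilde\Lambda_G=\Psi\Lambda_G$ on $\mathbb C$, where $\Psi=\tilde\Lambda_1/\Lambda_1$ is meromorphic. By (i), applied to both models, $\Psi$ has neither poles nor zeros.

Take $G=F(R_0)$ with a cutoff $F$ and $EG=1$. By Lemma 3.2, $\Lambda_G$ and $\tilde\Lambda_G$ have order at most one, and we have just seen that their zeros agree. Hadamard's theorem and $\Psi(0)=1$ give $\Psi(z)=e^{\zeta z}$. Here $\zeta$ is real, since $\Psi>0$ on $\mathbb R$.

(iii) It follows that $N$ and $e^\zeta\tilde N$ have the same law. Lemma 3.4 gives $f(y)=\tilde f(y-\zeta)$ and $\beta(y)=\tilde\beta(y-\zeta)$. The second model is therefore (2.1) with the functions $(m_1,f,\beta)$, where $m_1=\tilde m-\zeta$.

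The identity $\tilde\Lambda_G=e^{\zeta z}\Lambda_G$ says that $(m(\xi_0),R_0,R_{-1},\dots)$ in the first model has the same law as $(m_1(\xi_0),R_0,R_{-1},\dots)$ in the second. After one more step of (2.1), the laws of $(\xi_1,R_1,R_0,\dots)$ agree. By stationarity, $k_G=\tilde k_G$ for all $G$.

Consequently $\int k_G(\arctan m-\arctan m_1)=0$ for all $G$, and Theorem 3.3 gives $m=m_1$. Evaluation at $0$ gives $\zeta=0$. ∎

**Proof of Lemma 3.6:**

Use Lemma 3.1(ii) with $q=8L+2$ and $l\le L$. Put $X=1+n|x-a|$, $U=1+n|u|$ and $D=\sqrt n|d|$. For $|u|\le Y$,

$$|d-d_0|\le C(|x-a|+|u|).$$

The constant in $e^{CD}$ may be taken so that $|H_{K_n}|+|H_n^*|\le Ce^{CD}\Omega_n$. Choose $C_1$ so that, for $|u|\le Y$ and $|d_0|\le n^{-3/4}$,

$$e^{CD}\le C\exp\{C_1\sqrt n(|x-a|+|u|)\}.$$

The factor $e^{-cnu^2}$ in $\Omega_n$ absorbs every factor $e^{C\sqrt n|u|}$. Integrating over the set where $|u|\le Y$ and $w_n(x-a)<e^{Bn}$, we therefore get

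$$\iint|k(x)|\,e^{CD}\,\Omega_n(e^{2u})\,w_{2n}(u)\,(XU)^{4L}\,dx\,du\le CM, \tag{P.7}$$

where $C$ does not depend on $M$. For large $n$ this set contains the square $|x-a|\le1$, $|u|\le1$.

The complement of that square contributes $O(Mn^{-4L})$ to the integrals of $|\mathcal Hk|$ and $|\mathcal H^*k|$ against $w_{2n}(u)$. There are three cases.

- For $|u|>Y$, use Lemma 3.1(iii), (2.3) and $w_{2n}\le e^{2Bn}$.
- For $|u|\le Y$ and $w_n(x-a)=e^{Bn}$, the mass of $|k|$ is at most $Me^{-Bn}$, the kernels are at most $e^{Bn/2}$, and $w_{2n}(u)\le e^{C\sqrt n}$.
- In the remaining part $XU\ge n$, and (P.7) applies.

From now on we integrate over the square only.

(i) Here $|d|\le Cn^{-3/4}XU$ and $|p(x,y)-p(a,b)|\le CXU/n$. Lemma 3.1(ii) with $l=1$ gives

$$|p(x,y)H_{K_n}-p(a,b)K_n|\le Cn^{-1/2}(XU)^2e^{CD}\Omega_n,$$

$$|p(x,y)H_n^*-p(a,b)d_0K_n|\le Cn^{-1}(XU)^3e^{CD}\Omega_n.$$

By (3.4), $\int_{-1}^1K_n(e^{2u})\,du=\frac12+O(n^{-q})$. With (P.7), the two expansions follow. Since $p\ge c$ on $I^2$, we also get

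$$\int|k^+(y)|\,w_{2n}(y-b)\,dy\le2\int_{-1}^1|K_n(e^{2u})|\,w_{2n}(u)\,du+o(1).$$

The first term on the right is bounded independently of $M$. Choose $M\ge2$ larger than this bound.

(ii) Put $V=e^{2u}-1$ and $\Xi=|d_0|+|x-a|+|V|$. Now $\Xi\le CXU/n$ and $D\le Cn^{-1/2}XU$. By (P.7), replacing $H_{K_n}$ or $H_n^*$ by the first $L$ terms of its series costs $O(n^{-L})$.

It remains to evaluate, for $0\le i<L$ and $0\le l<L$,

$$\iint k(x)\,\frac{p(x,y)\,u^i\,d^{\,l'}}{2(1+V)}\,K_n^{(l)}(1+V)\,dV\,dx,$$

where $l'=2l$ for $\mathcal H$ and $l'=2l+1$ for $\mathcal H^*$.

The functions $p$ and $d$ have uniformly bounded Hölder norms of order $s$ in $(x,V)$. Also $d=d_0$ at $(a,0)$, and $u/V$ is smooth. By Taylor's formula the fraction equals

$$V^i\,\Pi(d_0,x-a,V)+O\big(\Xi^{s+\max(l'-1,0)}\big).$$

Here $\Pi$ is a polynomial of bounded degree with bounded coefficients, and all its monomials have degree at least $l'$. Since $\max(l'-1,0)\ge l$ and $|K_n^{(l)}|\le Cn^l\Omega_n$, the remainder contributes $O(n^{-s})$.

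By (3.4), a monomial $d_0^{\,j_0}(x-a)^{j_1}V^{j_2}$ of $V^i\Pi$ contributes

$$d_0^{\,j_0}\,\mu_{j_1}(k)\,(-1)^l\,l!\,1\{j_2=l\}+O(n^{-q}).$$

Only terms with $l\ge i$ and $j_0+j_1\ge l'-l+i$ therefore matter. Those with $j_0\ge1$ and $j_0+j_1\ge2$ are $O(|d_0|/n)$. The others are as follows.

- For $\int\mathcal Hk$ we have $i=0$ and $j_0+j_1\ge l$. The case $j_0=j_1=0$ forces $l=0$ and gives $\frac12p(a,b)+O(n^{-s})$. The rest is $O(|d_0|+\bar\mu_1(k))$.
- For $\int\mathcal H^*k$ we have $i=0$ and $j_0+j_1\ge l+1$. The case $(j_0,j_1)=(1,0)$ forces $l=0$ and gives $\frac12p(a,b)d_0+O(n^{-s})$. Terms with $j_0=0$ are $O(\bar\mu_1(k))$.
- For $\mu_i(k^+)$ with $1\le i<L$ we have $j_0+j_1\ge2i\ge i+1$. Terms with $j_0=0$ are $O(\bar\mu_{i+1}(k))$.

Moments of $k^+$ of order at least $L$ are $O(n^{-s})$ by (i). ∎

**Proof of Lemma 3.7:**

We first bound $|p-\tilde p|$ and $|g-\tilde g|$ on $I^2$. Let $C_2/n$ bound the error in the second expansion of Lemma 3.6(i), and put

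$$C_3=(4C_2+2)\big/\inf_{\Theta}\inf_{I^2}p.$$

Fix $n_0$ so that Lemma 3.6 applies to all orders $\nu\ge n_0$, and $C_3/\nu\le(2\nu)^{-3/4}$ for these $\nu$. Since $\Delta_n$ is monotone and $\|\cdot\|_I$ is bounded on $\Theta$, it suffices to treat $n=2^Jn_0$ with $J$ large.

(i) *Starting weights.* Trigonometric polynomials are dense in $L^1$ of any finite measure on a Euclidean space, and $\|k_G-k_{G'}\|_1\le E|G-G'|$. The function $w_{n_0}$ is bounded and continuous, with $w_{n_0}(0)=1$. So by Theorem 3.3, each $(\theta,a)\in\Theta\times I$ has a trigonometric polynomial $G$ with

$$E_\theta G>\tfrac12,\qquad\int|k_G(x)|\,w_{n_0}(x-a)\,dx<2E_\theta G.$$

For fixed $G$ these conditions are open in $(\theta,a)$. Take a finite subcover. By Lebesgue's covering lemma there is $\epsilon_0>0$ such that, whenever $\theta$ and $\tilde\theta$ are within distance $\epsilon_0$, each $a\in I$ has a starting weight that works for both. Decreasing $\epsilon_0$, we may also assume that for such pairs

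$$\delta:=\sup_{I^2}|g-\tilde g|\le n_0^{-3/4}.$$

The pairs at distance at least $\epsilon_0$ form a compact set. By Theorem 3.5 and continuity, there are $n_1$ and $c>0$ with $\Delta_{n_1}\ge c$ on this set. For large $n$, the hypothesis of the lemma excludes these pairs.

(ii) *Comparing the models.* Below we append at most $J+L+1$ functions $F_{K_\nu}(e^{-b}\cdot-r)$ or $F_\nu^*(e^{-b}\cdot-r)$ to a starting weight. Their orders $\nu\le n$ have sum at most $(L+3)n$. Each resulting weight is a trigonometric polynomial in at most $n$ consecutive returns. Its frequencies lie in $[-n,n]$, and its absolute coefficients sum to at most $e^{C_4n}$.

With $C_*=C_4+1$, the expectations of such a weight in the two models differ by at most $e^{-n}$. Each step with $F_{K_\nu}$ multiplies the expectation by a factor between $c$ and $C$, by Lemma 3.6(i). Since $J=O(\log n)$, the expectations by which we normalize are at least $n^{-C}$. At every step, therefore, the two models give values of $\int\mathcal Hk$ that differ by at most $n^{-s}$, and likewise for $\int\mathcal H^*k$.

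We always take $r=g(a,b)$. Thus $d_0=0$ under $\theta$, and $d_0=\tilde g(a,b)-g(a,b)$ under $\tilde\theta$.

(iii) *Doubling.* We claim for $\nu=n_0,2n_0,\dots,n$ that $\delta\le\nu^{-3/4}$, and that each $a\in I$ has a weight whose normalized weighted density is $\nu$-localized at $a$ in both models. For $\nu=n_0$ this is (i).

Assume the claim for $\nu$. Append $F_\nu^*$ with arbitrary $a,b\in I$. Lemma 3.6(i) and the comparison in (ii) give

$$\tfrac12\tilde p(a,b)\,|\tilde g(a,b)-g(a,b)|\le(2C_2+1)/\nu.$$

Hence $\delta\le C_3/\nu\le(2\nu)^{-3/4}$. Appending instead $F_{K_\nu}$ with $b=a$ gives $2\nu$-localization in both models. This proves the claim. At $\nu=n$ the same argument gives $\delta\le C_3/n$.

(iv) *Removing the bias.* Append $F_{K_n}$ with $b=a$ another $L-1$ times. Localization persists, because $w_n\le w_{2n}$. Initially $\bar\mu_L=O(n^{-s})$. By the last formula of Lemma 3.6(ii), we end with $\bar\mu_1=O(n^{-s}+\delta/n)$ in both models.

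Now append $F_n^*$ with arbitrary $b\in I$. The second formula gives $\delta\le C(n^{-s}+\delta/n)$, so $\delta\le Cn^{-s}$. Appending $F_{K_n}$ instead, the first formula gives $\sup_{I^2}|p-\tilde p|\le Cn^{-s}$.

(v) *Recovering $\theta$.* These bounds hold on any fixed compact interval, with constants depending on it. Since $f=p(0,\cdot)$ and $\beta=g(0,\cdot)$, only $m$ remains.

Let $C_I$ bound $|m|$ on $I$ over $\Theta$. By (A2) there is $y_1>0$ such that $f(-t)-f(y_1-t)\ge c$ for $|t|\le C_I$, uniformly over $\Theta$. For $x\in I$,

$$c|m(x)-\tilde m(x)|\le\Big|\int_{\tilde m(x)}^{m(x)}\{f(-t)-f(y_1-t)\}\,dt\Big|=\Big|\int_0^{y_1}\{f(y-m(x))-f(y-\tilde m(x))\}\,dy\Big|.$$

The last integrand is bounded by $|p-\tilde p|(x,y)+|\tilde f-f|(y-\tilde m(x))$. This is $O(n^{-s})$ by the bounds on a larger interval. ∎

**Proof of Theorem 3.8:**

Let $n=n_T$. Split the blocks in $\hat\phi$ into $n^2+n$ classes according to the residue of $t$. Within a class, consecutive blocks are at least $n^2$ apart.

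We use the coupling lemma of Berbee (1979). If each of $l$ random vectors has absolute regularity coefficient at most $\delta$ with respect to its predecessors, then with probability at least $1-l\delta$ they coincide with independent vectors having the same marginal laws. Here the total exceptional probability is at most $CTe^{-cn^2}$.

For a fixed $\lambda$ and a fixed class of independent blocks, Hoeffding's inequality bounds the probability of a deviation larger than $T^{-1/3}$ by $4\exp(-cT^{1/3}/n^2)$. Apply this on a grid of mesh $T^{-2}$ in $[-n,n]^n$, which has at most $(3nT^2)^n$ points. To pass from the grid to all $\lambda$, note that $\max_t|R_t|\le T$ with probability $1-O(1/T)$.

Thus, uniformly in $\theta$, with probability $1-O(1/T)$,

$$\sup_\lambda|\hat\phi-\phi_{\theta,n}|\le2T^{-1/3},\qquad\text{and so}\qquad\Delta_{n_T}(\hat\theta,\theta)\le5T^{-1/3}\le T^{-1/4}$$

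for large $T$. On this event apply Lemma 3.7 with the index $\lfloor\log T/(4C_*)\rfloor\le n_T$. On its complement the loss is bounded. ∎

**Proof of Corollary 3.9:**

By (A1) and (A2), $(\alpha,\sigma_\eta,\rho)$ stays in a compact subset of $\mathbb R\times(0,\infty)\times(-1,1)$. We have

$$\frac1{\sigma_\eta^2}=\log\frac{f(0)^2}{f(1)f(-1)},\qquad\frac{2\alpha}{\sigma_\eta^2}=\log\frac{f(1)}{f(-1)},\qquad\frac\rho{\sqrt{1-\rho^2}}=\sigma_\eta\{\beta(1)-\beta(0)\}.$$

So these parameters are Lipschitz functions of $\theta$ with respect to $\|\cdot\|_{[-1,1]}$. Now use $m_\circ(x)=m(x+c_\rho)+\alpha-c_\rho$, the Lipschitz property of $m$, and Theorem 3.8. ∎

**Proof of Theorem 3.10:**

As is usual in deconvolution, cf. Fan and Truong (1993), we use rapidly oscillating alternatives. For $0<h\le1$, the functions $m_\pm(x)=\pm h^s\sin(x/h)$ satisfy (A1) and (A3).

Given $m(\xi_{t-1})=u$, the pair $(R_t,\xi_t)$ has the density

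$$\chi_u(r,y)=f(y-u)\,e^{-y}\varphi_1\big(re^{-y}-b(y-u)\big),$$

which is entire in $y$. For real $y$, its Gaussian exponent is a negative definite quadratic form in $(y-u,re^{-y})$. A small imaginary shift of $y$ perturbs this form slightly and adds terms of lower degree. Hence there is $\vartheta_0>0$ such that, for $|\vartheta|\le\vartheta_0$,

$$|\chi_u(r,y+i\vartheta)|\le Ce^{-y}\exp\{-c(y-u)^2-cr^2e^{-2y}\}.$$

Shifting the contour gives, uniformly in $u$,

$$\int\Big|\int\chi_u(r,y)\,e^{ijy/h}\,dy\Big|\,dr\le Ce^{-\vartheta_0|j|/h},\qquad j\in\mathbb Z.$$

Sum over $j\neq0$. The conditional law of $(R_t,\ \xi_t/h\bmod2\pi)$ is then within $Ce^{-\vartheta_0/h}$ in total variation of the product of its first marginal and the uniform law.

The sine of a uniform angle is symmetric. So the transition kernels of the Markov chain $(R_t,m_\pm(\xi_t))$ under the two hypotheses differ by at most $Ce^{-\vartheta_0/h}$. The same holds for the laws of $m_\pm(\xi_0)$, each of which is this close to the law of $h^s$ times the sine of a uniform angle. The two laws of $(R_1,\dots,R_T)$ therefore differ by at most $C(T+1)e^{-\vartheta_0/h}$.

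Let $h$ be the largest number not exceeding $\vartheta_0/(2\log T)$ with $|\sin(x_0/h)|=1$. Then the total variation distance tends to zero, while

$$|m_+(x_0)-m_-(x_0)|=2h^s\ge c(\log T)^{-s}.$$

Le Cam's two-point inequality completes the proof. ∎
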